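# On-line Learning of Binary Relations Using Two-dimensional Weights and a Random Preview

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the on-line learning problem for an $n\times m$ binary relation with $k$ row types and $l$ column types. Abe, Li and Nakamura found that algorithms keeping weights on both rows and columns beat one-dimensional ones in experiments, but their worst case bound showed no such gain. We ask what an efficient learner needs in order to pay once for each of the $kl$ blocks, rather than once for each row type in each column. We show that a sparse random sample is enough. Suppose that the order of the trials is arbitrary but fixed in advance, and that each entry is then disclosed beforehand with probability $p$. We give a randomized polynomial time algorithm which makes at most $(1+\epsilon)kl/2+O((n+m)\log^3(nm/\epsilon)/(\epsilon^2p))$ mistakes in expectation. For $n\times n$ relations presented in uniformly random order, with no preview, this yields $(1+\epsilon)kl/2+\tilde O(n^{3/2}/\epsilon)$ expected mistakes. The constant $1/2$ is optimal, and the previous efficient bounds are of order $n\min\{k,l\}$ or more. We also show, assuming the planted random subgraph conjecture, that some such help is necessary. For $k=l=\lfloor n^\kappa\rfloor$, in worst case order and with no preview, no polynomial time learner improves on the bound $O(nk)$ by a power of $k$.

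## 1 Introduction

Many kinds of knowledge about words take the form of a binary relation $R:X\times Y\to\{0,1\}$, such as the relation between verbs and their possible subjects. Such a relation can be learned because many words behave alike. Goldman, Rivest and Schapire [GRS93] studied this in the mistake bound model of Littlestone [Lit88], assuming that the $n$ rows of the matrix $R$ fall into $k$ types. Goldman and Warmuth [GW93] gave a weighted majority algorithm for their model which makes at most $km+n\sqrt{3m\log k}$ mistakes, where $m$ is the number of columns. The term $km$ is unavoidable there, since each row type has to be learned in each column.

Abe, Li and Nakamura [ALN95] assumed in addition that the columns fall into $l$ types, and proposed algorithms with both row weights and column weights. In their algorithm WMP1, a past example votes with the product of a row weight and a column weight, and each family of weights is trained by relying on the other. These algorithms did better than the one-dimensional ones on randomly ordered data. The only bound proved, however, was for the more cautious WMP2, and it contains the term $kl(m+n)/(k+l)$, which is of order $(m+n)\min\{k,l\}$. The authors remarked on this mismatch and asked for an analysis of typical behavior.

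Later work has not removed this term. Herbster, Pasteris and Pontil [HPP16] obtained the bound $O((m+n)\min\{k,l\}\log(m+n))$, and Liu, Moridomi, Hatano and Takimoto [LMHT20] removed the logarithm. Nakamura and Abe [NA02] obtained efficient algorithms with nearly optimal bounds when the learner chooses the order, and when $k=l=2$. For $n=m$ and $k=l$, when the learner does not choose the order, we know of no polynomial time bound below order $nk$. This is what the row types alone would cost. On the other hand, the halving algorithm makes at most $kl+n\log k+m\log l$ mistakes, in exponential time. It pays once for each *block*, that is, for each pair of a row type and a column type.

In this paper we ask how much randomness in the data an efficient learner needs in order to pay once per block. We measure randomness by a *preview*. The adversary fixes the relation and the order, and then each entry is shown to the learner in advance with probability $p$. We propose an algorithm WRP which takes $O(n+m)$ arithmetic operations per trial, does not know $k$ or $l$, and makes at most

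$$(1+\epsilon)\frac{kl}{2}+O\!\left(\frac{(n+m)\log^3(nm/\epsilon)}{\epsilon^2p}\right)$$

mistakes in expectation (Theorem 4.1). The bound continues to hold when each row and column has $O(1/p)$ exceptional entries.

The preview can be very sparse. For example, let $n=m$, $k=l=n^{0.9}$ and $p=n^{-3/4}$. About $n^{5/4}$ entries are disclosed, and two given rows are unlikely to have even one disclosed column in common. Yet WRP makes $(\frac12+o(1))n^{1.8}$ expected mistakes for a suitable $\epsilon$. This is optimal even among learners who are told the types, whereas the earlier efficient bounds are of order $n^{1.9}$.

In the random order used in the experiments of [ALN95], the first trials can serve as the preview. For $n=m$ and $k=l=\lfloor n^\kappa\rfloor$ this gives $\tilde O(k^2+n^{3/2})$ expected mistakes. It improves on $nk$ by a power of $n$ for all $1/2<\kappa<1$, and it has the optimal leading constant for $\kappa>3/4$ (Corollary 4.1). We also give a weaker bound, with $1/p^2$ in place of $1/p$, against an adversary who sees the preview (Theorem 4.2), and an extension to $d$-ary relations (Theorem 4.3).

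Finally, we show that the missing worst case bound in [ALN95] is not a defect of their analysis, provided that the planted random subgraph conjecture of Abram et al. [ABI+23] holds. Under this conjecture, for $n=m$, $k=l=\lfloor n^\kappa\rfloor$ and any $\delta>0$, no polynomial time learner without a preview has a worst case bound of $o(nk^{1-\delta})$ (Theorem 5.1).

The preview model is, up to details of sampling, that of Livni and Singla [LS26]. They show for a class of VC dimension $D$ that the optimal excess loss on $T$ trials is of order $D/p+\sqrt{DT}$, and make no claim about running time. In our problem $D\ge kl$, and it matters that $kl$ is not divided by $p$. Comparing rows with rows and columns with columns on a random sample is familiar from batch matrix completion [XWZ+13, SPD24], and Theorem 4.2 is in that spirit. Lemma 4.2 adapts the potential argument of Littlestone and Warmuth [LW89]. Drawing from many distributions with shared random numbers is a known device [KT02, BNS13], closely related to following the perturbed leader [KV05]. What we add is that this device makes the learners for all the rows settle on only about $k$ representatives, and that it can be applied to one dimension after another. The closest precedent for Theorem 5.1 is the reduction of Awasthi et al. [ACLR15] from planted clique to regret minimization in on-line local learning.

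## 2 On-line Learning Model with a Preview

Let $|X|=n$, $|Y|=m$ and $N=nm$. We say that $R:X\times Y\to\{0,1\}$ is a *$(k,l,r)$-relation* if it satisfies the following conditions.

- $X$ can be partitioned into at most $k$ classes so that any two rows in the same class differ in at most $r$ entries.
- $Y$ can be partitioned into at most $l$ classes so that any two columns in the same class differ in at most $r$ entries.

For $r=0$ these are the *$(k,l)$-relations* of [ALN95], and the classes are the types. Changing at most $r/2$ entries in each row and column of a $(k,l)$-relation gives a $(k,l,r)$-relation.

A learning session has $N$ trials, one for each pair in $X\times Y$. In a trial the learner receives a pair $(i,j)$, predicts its label, and is told $R(i,j)$. In a session with a *preview of rate $p$*, where $0<p\le1$, the adversary first fixes $R$ and the order of all $N$ trials. Each pair is then independently disclosed with probability $p$, together with its label. The trials follow, including those of the disclosed pairs. Thus the order may depend on $R$ in any way, but not on the preview or on the learner's coins. Expectations are taken over the preview and the coins.

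## 3 A Two-dimensional Weighted Prediction Algorithm

The algorithm WRP (weighted representative prediction) first replaces the current row by a representative row, and then the current column by a representative column. Each replacement is made by a copy of the procedure REP below. Given $0<\epsilon\le1$ and $r\geq 0$, we set

$$q=\min\Big\{\frac p2,\frac1r\Big\},\qquad \Lambda=\ln\frac{36N^3}{\epsilon},\qquad \eta=\Big(\frac{\epsilon}{40\Lambda}\Big)^2,$$

where $1/0=\infty$. A copy of REP works with a matrix $Q:A\times B\to\{0,1\}$, which it knows only on a sample $\Gamma\subseteq A\times B$.

**Procedure** *REP*$(A,B,Q,\Gamma)$

- *Initialize.* Set $w(a,a'):=1$ for all $a,a'\in A$. For each $a'\in A$, draw a *clock* $\xi(a')$ independently from the exponential distribution with mean 1.
- *Select*$(a)$. Return the $a'\in A$ which minimizes $\xi(a')/w(a,a')$.
- *Update*$(a,b,z)$.
  1. For all $a'$ such that $(a',b)\in\Gamma$ and $Q(a',b)\ne z$, set $w(a,a'):=e^{-\eta}w(a,a')$.
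  2. If now $\max_{a'}w(a,a')\le e^{-\Lambda}$, reset $w(a,a'):=1$ for all $a'$.

The clocks are drawn only once, and are shared by all $a$.

We split the preview into two samples $\Gamma_1$ and $\Gamma_2$. A disclosed pair goes into both with probability $q^2/p$, into $\Gamma_1$ only with probability $q(1-q)/p$, into $\Gamma_2$ only with the same probability, and otherwise into neither. This is possible since $2q\le p$. The two samples are then independent, and each contains every pair independently with probability $q$. We write ROW for REP$(X,Y,R,\Gamma_1)$, and COL for REP run on the transpose of $R$ with the transpose of $\Gamma_2$.

**Algorithm** *WRP*

Initialize ROW and COL, and fill two $n\times m$ tables $M_1,M_2$ with '?'. In each trial do the following.

1. Get $(i,j)$, and let $i':=$ ROW.Select$(i)$. Call the trial *fresh* if $M_1(i',j)=\,?$.
2. **If** the trial is not fresh, predict $M_1(i',j)$.
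3. **If** the trial is fresh, let $j':=$ COL.Select$(j)$. Predict $M_2(i',j')$ if it is not '?', and otherwise *guess* by a fair coin.
4. Get the label $z=R(i,j)$. Call ROW.Update$(i,j,z)$ and set $M_1(i',j):=z$.
5. **If** the trial was fresh, call COL.Update$(j,i',z)$ and set $M_2(i',j'):=z$.

As in WMP1, a row weight and a column weight together determine which past example is consulted. Also as in WMP1, the column weights rely on the row weights: in step 5, COL takes the observed label as though it were $R(i',j)$. Unlike WMP1, the algorithm updates after every trial, and only previewed entries cause a weight to decrease.

Each trial takes $O(n+m)$ arithmetic operations. We treat the clocks as real numbers. Each comparison in Select compares $\ln\xi(a')-\ln\xi(a'')$, which has bounded density, with one of at most $2N+1$ multiples of $\eta$. Hence working to accuracy $N^{-5}$ changes the expected number of mistakes by $O(1)$.

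## 4 Theoretical Performance Analysis

### 4.1 The Mistake Bound

**Theorem 4.1** *For every $(k,l,r)$-relation and every order fixed before a preview of rate $p$ is drawn, the expected number of mistakes of WRP is at most*

$$(1+\epsilon)\frac{kl}{2}+\frac{20(n+m)\Lambda}{\eta q}\;=\;(1+\epsilon)\frac{kl}{2}+O\!\left((n+m)\Big(\frac1p+r\Big)\frac{\log^3(N/\epsilon)}{\epsilon^2}\right).$$

(Proof) Let $D_1$ be the number of trials with $R(i',j)\ne R(i,j)$, and let $D_2$ be the number of fresh trials with $R(i',j')\ne R(i,j)$. Let $I$ and $J$ be the sets of all rows and all columns ever selected. We use three lemmas. The first does not depend on how the representatives are chosen.

**Lemma 4.1** *The algorithm guesses at most $|I||J|$ times, and makes at most $2D_1+2D_2$ mistakes in the other trials.*

(Proof) Each guess is followed by filling an empty cell of $M_2$ in $I\times J$.

Suppose that a prediction read from $M_1(i',j)$ is wrong. Then the current trial and the last trial which wrote to this cell have different labels. One of these labels differs from $R(i',j)$, so that trial is counted in $D_1$, and we charge the mistake to it. A trial is charged at most once as the current trial. It is also charged at most once as the last writer, because every reading of a cell is followed by overwriting it. This accounts for at most $2D_1$ mistakes. The same argument applies to $M_2$ and $D_2$. □

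The next two lemmas concern one copy of REP with $|A||B|=N$, whose sample $\Gamma$ contains each pair independently with probability $q$. It is fed a *fixed* sequence of triples $(a,b,z)$ in which no pair $(a,b)$ is repeated. For each triple it runs Select$(a)$ and then Update$(a,b,z)$. We call the triple *noisy* if $z\ne Q(a,b)$. Note that the weights depend on $\Gamma$ but not on the clocks.

**Lemma 4.2** *If there are $\nu$ noisy triples, then the expected number of triples for which the selected $a'$ has $Q(a',b)\ne z$ is at most*

$$\frac{2|A|\Lambda}{\eta q}+4\nu .$$

(Proof) Fix $a$. Let $(a,b_1,z_1),(a,b_2,z_2),\dots$ be its triples, and let $\nu_a$ of them be noisy. Let $W_s$ be the total weight $\sum_{a'}w(a,a')$ before the $s$-th of these triples. Let $W'_s$ be the total after step 1 of the corresponding update, before any reset. Let $f_s$ be the fraction of $W_s$ carried by those $a'$ with $Q(a',b_s)\ne z_s$. Let $g_s$ be the fraction carried by those which in addition have $(a',b_s)\in\Gamma$.

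Given $\Gamma$, the variables $\xi(a')/w(a,a')$ are independent exponentials with rates $w(a,a')$. So $a'$ is selected with probability $w(a,a')/W_s$, and the expectation we wish to bound for this $a$ is $\sum_s E f_s$.

The weights before the $s$-th triple depend only on the part of $\Gamma$ in $A\times\{b_1,\dots,b_{s-1}\}$. Since $b_s$ is new, we have $Eg_s=qEf_s$. Also $W'_s/W_s=1-(1-e^{-\eta})g_s$, and $1-e^{-\eta}\ge\eta/2$. Therefore

$$\frac{\eta q}{2}\sum_sEf_s\;\le\;E\sum_s\ln\frac{W_s}{W'_s}. \tag{1}$$

The resets divide the triples of $a$ into epochs. Consider an epoch in which $w(a,a)$ is decreased $c$ times. The total weight starts at $|A|$ and ends at no less than $e^{-\eta c}$. So the terms of this epoch on the right of (1) telescope to at most $\ln|A|+\eta c\le\Lambda+\eta c$. If the epoch ends with a reset, then $\eta c\ge\Lambda$, and this quantity is at most $2\eta c$. At most one epoch does not end with a reset.

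The weight $w(a,a)$ is decreased exactly at the noisy triples with $(a,b_s)\in\Gamma$, whose expected number is $q\nu_a$. Hence the right side of (1) is at most $\Lambda+2\eta q\nu_a$. This gives $\sum_sEf_s\le2\Lambda/(\eta q)+4\nu_a$, and we sum over $a$. □

The last lemma is where the clocks matter. Two members of one class always have nearly equal weights whenever one of them is selected. A member can therefore be selected only if its clock is nearly the smallest in its class.

**Lemma 4.3** *Suppose that $A$ can be partitioned into at most $k$ classes so that two rows of $Q$ in the same class differ in at most $r$ entries, where $qr\le1$. Then the expected number of distinct elements ever selected is at most $(1+\epsilon/3)k$.*

(Proof) Take $a,a'\in A$ and an interval $S$ of consecutive triples of $a$. Let $L(a',S)$ be the number of triples $(a,b,z)$ in $S$ with $Q(a',b)\ne z$. Let $C(a',S)$ be the number of these for which $(a',b)\in\Gamma$. Then $C(a',S)$ is binomial with mean $qL(a',S)$.

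For a binomial variable with mean $\mu>0$, Chernoff's bound on the upper tail at $x\ge\mu$, and on the lower tail at $0\le x\le\mu$, is $\exp(-(x\ln(x/\mu)-x+\mu))$. We have $x\ln(x/\mu)\ge2x-2\sqrt{x\mu}$, so this bound is at most $\exp(-(\sqrt x-\sqrt\mu)^2)$. There are at most $|A|^2|B|^2=N^2$ choices of $a,a'$ and a nonempty $S$. Thus, except with probability $2N^2e^{-\Lambda}$,

$$\Big|\sqrt{C(a',S)}-\sqrt{qL(a',S)}\Big|\le\sqrt\Lambda\quad\text{for all }a,a',S. \tag{2}$$

The ratio of two independent clocks exceeds $\theta$ with probability $1/(1+\theta)$. Thus, except with probability $N^2e^{-\Lambda}$,

$$\xi(a'')\le e^\Lambda\xi(a')\quad\text{for all }a',a''. \tag{3}$$

Assume (2) and (3), and suppose that Select$(a)$ returns $a'$ at some moment. Let $S$ consist of the triples of $a$ processed since its last reset, or since the start. Then $w(a,x)=e^{-\eta C(x,S)}$ for every $x\in A$. By the reset rule, some $a^\circ$ has $w(a,a^\circ)>e^{-\Lambda}$. Since $a'$ was preferred to $a^\circ$, (3) gives $w(a,a')\ge e^{-2\Lambda}$, that is,

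$$C(a',S)\le2\Lambda/\eta .$$

Let $a''$ be any other member of the class of $a'$. No $b$ is repeated in $S$, so $L(a'',S)\le L(a',S)+r$. Using (2) twice, together with $qr\le1\le\Lambda$, we get

$$\sqrt{C(a'',S)}\le\sqrt{C(a',S)}+3\sqrt\Lambda .$$

Squaring, and using the bound on $C(a',S)$, we obtain

$$\ln\frac{w(a,a')}{w(a,a'')}=\eta\big(C(a'',S)-C(a',S)\big)\le6\sqrt2\,\Lambda\sqrt\eta+9\Lambda\eta\le0.22\,\epsilon .$$

Put $\lambda=1+\epsilon/4$, so that $e^{0.22\epsilon}\le\lambda$. Since $a'$ was preferred to $a''$, it follows that $\xi(a')\le\lambda\xi(a'')$.

Call $a'$ *early* if $\xi(a')\le\lambda\xi(a'')$ for all other $a''$ in its class. We have shown that under (2) and (3) only early elements are selected. In a class of size $t$, the minimum of the other clocks is exponential with rate $t-1$, so a given member is early with probability $\lambda/(\lambda+t-1)$. (For $t=1$ this probability is 1.) The expected number of early members of the class is $t\lambda/(\lambda+t-1)\le\lambda$.

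When (2) or (3) fails, at most $N$ elements are selected. The expected number of selected elements is therefore at most

$$\lambda k+3N^3e^{-\Lambda}=(1+\epsilon/4)k+\epsilon/12\le(1+\epsilon/3)k .\qquad\square$$

We now return to the theorem, and write $\beta=2\Lambda/(\eta q)$. ROW is fed a fixed sequence with no noisy triples. Lemmas 4.2 and 4.3 give

$$ED_1\le\beta n,\qquad E|I|\le(1+\epsilon/3)k .$$

Next, condition on $\Gamma_1$ and on the clocks of ROW. This determines $D_1$, $I$, the set of fresh trials, and the sequence of triples $(j,i',z)$ fed to COL. The sample $\Gamma_2$ and the clocks of COL are independent of all this. By the definition of freshness no pair $(j,i')$ is repeated, and at most $D_1$ of the triples are noisy. So the two lemmas apply again. Conditionally, the expectation of $D_2$ is at most $\beta m+4D_1$, and that of $|J|$ is at most $(1+\epsilon/3)l$. Hence

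$$ED_2\le\beta m+4\beta n,\qquad E\big[|I||J|\big]\le(1+\epsilon/3)^2kl\le(1+\epsilon)kl .$$

Each guess is wrong with probability $1/2$. By Lemma 4.1, the expected number of mistakes is at most $(1+\epsilon)kl/2+10\beta n+2\beta m$, which proves the theorem. □

### 4.2 Random Order and Optimality

**Corollary 4.1** *Suppose that a $(k,l)$-relation is presented in uniformly random order with no preview. For each $0<\epsilon\le1$, there is a randomized polynomial time learner whose expected number of mistakes is at most*

$$(1+\epsilon)\frac{kl}{2}+O\!\left(\frac1\epsilon\sqrt{nm(n+m)\log^3(nm/\epsilon)}\right).$$

(Proof) Let $p=\epsilon^{-1}\sqrt{(n+m)\Lambda^3/N}$. If $p>1$, the claimed bound exceeds $N$ and there is nothing to prove. Otherwise the learner draws $t$ from the binomial distribution with parameters $N$ and $p$, and guesses in the first $t$ trials. The pairs in these trials form a preview of rate $p$.

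The learner then builds a simulated order. It picks $t$ of the $N$ positions uniformly at random and puts the previewed pairs there in their order of arrival. It fills the other positions with the remaining pairs as they arrive. Given the set of previewed pairs, the simulated order is uniform, so it is independent of the preview. The learner can run WRP on this order on-line, because it knows the labels of the inserted pairs. The expected number of mistakes is at most $pN$ plus the bound of Theorem 4.1 with $r=0$. □

The leading term cannot be improved, by the following standard argument.

**Proposition 4.1** *Let $k\le n$ and $l\le m$. For every learner and every fixed or random order, there is a $(k,l)$-relation on which the learner makes at least $kl/2$ expected mistakes without a preview. With a preview of rate $p$, there is one on which it makes at least $(kl-pnm)/2$.*

(Proof) Fix $k$ nonempty row types and $l$ nonempty column types, and give the blocks independent fair labels. In expectation at least $kl-pnm$ blocks contain no previewed pair. The first trial in each such block is a mistake with probability $1/2$. □

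Thus for $n=m$, if $kl$ grows faster than $n^{3/2}\log^{3/2}n$, then letting $\epsilon$ tend to 0 slowly shows that the best expected mistake bound in random order is $(\frac12+o(1))kl$, and that it is attained in polynomial time.

### 4.3 Orders that Depend on the Preview

An adversary who sees the preview may present just those columns on which the confusable rows were not sampled, and Lemma 4.2 no longer applies. We can still pay once per block by comparing previewed entries only with each other, at the price of a second factor $1/p$.

**Theorem 4.2** *There is a deterministic polynomial time learner with the following property. For every $(k,l)$-relation and every $0<\gamma<1$, with probability at least $1-\gamma$ over a preview of rate $p$, it makes at most*

$$kl+\frac{4(n+m)}{p^2}\ln\frac{n^2+m^2}{\gamma}$$

*mistakes on all orders simultaneously.*

(Proof) Call two rows *compatible* if they agree in every column where both are previewed. Scan the rows. Assign each row to a compatible center if there is one, and otherwise make it a center assigned to itself. The centers are pairwise incompatible, so they have distinct types and there are at most $k$ of them. Treat the columns in the same way. Run WRP with these fixed assignments in place of Select, and guess 0 in place of the coin.

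Put $\Delta=p^{-2}\ln((n^2+m^2)/\gamma)$. Two rows, or two columns, which differ in more than $\Delta$ entries are compatible with probability at most $e^{-p^2\Delta}$. So with probability at least $1-\gamma$, every row and column is within distance $\Delta$ of its center. In that case $D_1\le n\Delta$ for every order. The fresh trials have distinct pairs $(i',j)$, so at most $m\Delta$ of them have $R(i',j)\ne R(i',j')$. Hence $D_2\le D_1+m\Delta$, and Lemma 4.1 gives the bound. □

For $n=m$, the size of the preview and the second term balance at $\tilde O(n^{5/3})$, compared with $\tilde O(n^{3/2})$ for Theorem 4.1.

### 4.4 Relations of Higher Arity

Let $R$ be a relation on $X_1\times\dots\times X_d$, with $|X_s|=n_s$ and $N=n_1\cdots n_d$. Two elements of $X_s$ have the same type if substituting one for the other never changes the label. Sessions and previews are defined as before.

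**Theorem 4.3** *Fix $d$, and suppose that each $X_s$ has at most $k_s$ types. For each $0<\epsilon\le1$, there is a randomized polynomial time learner which, for every order fixed before a preview of rate $p$ is drawn, makes at most*

$$(1+\epsilon)\frac{k_1\cdots k_d}{2}+O\!\left(\frac{(n_1+\dots+n_d)\log^3(N/\epsilon)}{\epsilon^2p}\right)$$

*expected mistakes. The implied constant depends on $d$.*

(Proof) Split the preview into $d$ independent samples of rate $q=p/d$, which is possible since $1-(1-q)^d\le p$. Use $d$ stages. Stage $s$ has a table and a copy of REP with parameter $\epsilon/d$, in which $A=X_s$ and $B$ is the product of the other sets. It replaces coordinate $s$ of the tuple it receives by a representative. If it has produced the resulting tuple before, the learner predicts the label last stored for that tuple. Otherwise the tuple is passed to the next stage, or, after stage $d$, the learner guesses. Every stage reached updates its weights and its table with the true label of the trial.

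Let $D_s$ count the trials reaching stage $s$ in which the tuple produced there has a different label from the original tuple, and put $D_0=0$. Given the randomness of the earlier stages, stage $s$ is fed a fixed sequence of distinct tuples, of which at most $D_{s-1}$ are noisy. Lemma 4.2 gives $ED_s\le2n_s\Lambda/(\eta q)+4ED_{s-1}$.

As in Lemma 4.1, the tables cause at most $2\sum_sD_s$ mistakes, and the number of guesses is at most the product of the numbers of representatives. Applying Lemma 4.3 conditionally, from the last stage back to the first, bounds the expectation of this product by $(1+\epsilon/(3d))^dk_1\cdots k_d\le(1+\epsilon)k_1\cdots k_d$. □

## 5 A Conditional Lower Bound without a Preview

Fix $0<\delta<1$, and let $h=\lfloor k^{1-\delta}\rfloor$. Let $G$ be a uniformly random graph on $k$ vertices. We consider two ways of generating a graph $H$ on $\{1,\dots,h\}$.

- In the *planted* case, we draw a uniformly random sequence $v_1,\dots,v_h$ of distinct vertices of $G$, and join $a$ and $b$ in $H$ when $v_a$ and $v_b$ are adjacent in $G$.
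- In the *null* case, $H$ is uniformly random and independent of $G$.

**Assumption PRS($\delta$).** *No randomized polynomial time test, given $(G,H)$, has acceptance probabilities in the two cases which differ by at least $1/3$ for all large $k$.*

The planted random subgraph conjecture of [ABI+23], as stated in [BJRZ24, Conjecture 1.3], implies this for every $\delta$. Bogdanov, Jones, Rosen and Zadik [BJRZ24] prove the corresponding statement for low-degree polynomial tests. The conjecture itself is open.

**Theorem 5.1** *Fix rationals $0<\kappa\le1$ and $0<\delta<1$, put $k=\lfloor n^\kappa\rfloor$, and assume PRS($\delta$). Then there is no randomized polynomial time learner without a preview which, for all large $n$, makes at most $nk^{1-\delta}/100$ expected mistakes on every $n\times n$ $(k,k)$-relation in every fixed order.*

(Proof) Suppose that there is such a learner. We may assume that it returns a prediction within its time bound on any input. Given $k$, take $n=\lceil k^{1/\kappa}\rceil$, so that $\lfloor n^\kappa\rfloor=k$. Put $g=\lfloor h/2\rfloor$ and $s=\lfloor n/g\rfloor$. For large $k$ we have $sg\ge n/2$ and $g\ge k^{1-\delta}/3$. The assumed mistake bound is therefore at most $0.06\,sg^2$.

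From $G$ we construct a random relation. Set aside $s$ disjoint groups of $g$ rows and $s$ disjoint groups of $g$ columns. For each $c=1,\dots,s$, independently draw a uniformly random sequence $v^c_1,\dots,v^c_h$ of distinct vertices. Attach $v^c_a$ to row $a$ of row group $c$, and $v^c_{g+b}$ to column $b$ of column group $c$. Attach a fixed vertex to all remaining rows and columns. Let $R(i,j)=1$ exactly when the vertices attached to $i$ and $j$ are adjacent. This is a $(k,k)$-relation.

The order begins with $s$ phases. Phase $c$ presents the $g^2$ pairs formed by row group $c$ and column group $c$. All other pairs come afterwards.

The test on input $(G,H)$ is as follows. It picks $c\in\{1,\dots,s\}$ uniformly, and runs the learner through phases $1,\dots,c-1$ with sequences which it draws itself. In phase $c$, it labels row $a$ and column $b$ by whether $a$ and $g+b$ are adjacent in $H$. It accepts if the learner makes fewer than $g^2/4$ mistakes in phase $c$.

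In the planted case, the hidden sequence behind $H$ plays the part of $v^c$, so the test reproduces exactly the first $c$ phases of the session above. As $c$ is uniform, the expected number of mistakes in phase $c$ is at most $0.06\,g^2$. By Markov's inequality, the test accepts with probability at least $0.76$.

In the null case, each label in phase $c$ is a fair coin independent of everything before it. The number of mistakes is binomial with parameters $g^2$ and $1/2$, so the test accepts with probability at most $e^{-g^2/8}$. For large $k$ this contradicts PRS($\delta$). □

Under the conjecture, then, the bound $O(nk)$ of [LMHT20] has the best possible exponent for square relations in worst case order. For $1/2<\kappa<1$, Theorem 5.1 and Corollary 4.1 separate worst case order from random order by a power of $n$. This separation is computational. When $\kappa>1/2$, the halving bound and Proposition 4.1 show that a learner with unlimited time makes $\Theta(k^2)$ mistakes in either order.

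## 6 Concluding Remarks

We have shown that an efficient learner can exploit both dimensions of a relation, at the optimal rate of half a mistake per block plus an additive term, once it has a sparse random sample that is independent of the order. Assuming the planted random subgraph conjecture, it cannot do so on square relations in the worst case without such help. This agrees with the contrast between experiment and theory reported in [ALN95]. Our upper bounds are for new algorithms, however, and not for WMP1 or WMP3 themselves. We have also made no attempt to reduce the constants and logarithms, which are too large for data of the size used there.

Two questions remain open. We have not shown that the term $(n+m)/p$ is necessary for efficient learners, since Theorem 5.1 treats only the case of no preview. Nor do we know whether the factor $1/p^2$ in Theorem 4.2 can be lowered to $1/p$ when the adversary sees the preview.

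## References

[ABI+23] D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, and V. Narayanan. Cryptography from planted graphs: Security with logarithmic-size messages. In *Proc. Theory of Cryptography Conference*, 2023.

[ACLR15] P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *Proc. Conference on Learning Theory*, 2015.

[ALN95] N. Abe, H. Li, and A. Nakamura. On-line learning of binary lexical relations using two-dimensional weighted majority algorithms. arXiv:cmp-lg/9507010, 1995.

[BJRZ24] A. Bogdanov, C. Jones, A. Rosen, and I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227, 2024.

[BNS13] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proc. ACM Symposium on Theory of Computing*, 2013.

[GRS93] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *SIAM J. Comput.*, 22(5):1006–1034, 1993.

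[GW93] S. Goldman and M. Warmuth. Learning binary relations using weighted majority voting. In *Proc. 6th Workshop on Computational Learning Theory*, pages 453–462, 1993.

[HPP16] M. Herbster, S. Pasteris, and M. Pontil. Mistake bounds for binary matrix completion. In *Advances in Neural Information Processing Systems*, 2016.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3), 2005.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LMHT20] Y. Liu, K. Moridomi, K. Hatano, and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.

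[LS26] R. Livni and S. Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

[LW89] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. In *Proc. 30th IEEE Symposium on Foundations of Computer Science*, pages 256–261, 1989.

[NA02] A. Nakamura and N. Abe. Online learning of binary and n-ary relations over clustered domains. *J. Comput. Syst. Sci.*, 65(2), 2002.

[SPD24] T. Sadhukhan, M. Paul, and R. Dwivedi. Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965, 2024.

[XWZ+13] J. Xu, R. Wu, K. Zhu, B. Hajek, R. Srikant, and L. Ying. Jointly clustering rows and columns of binary matrices: Algorithms and trade-offs. arXiv:1310.0512, 2013.
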